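\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{de}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\wt}{\widetilde\theta}
\newcommand{\T}{\mathbb T}

\title{\bfseries How much noise makes Vicsek-type systems\\ switch between order and disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\emph{\textbf{Abstract}-}
Noise can both create and destroy the alignment of a flock. G.~Chen proved that a heterogeneous Vicsek system of $n$ agents in the plane switches infinitely often between ordered and disordered states when the noise amplitude $\eta$ exceeds $\pi/2-\pi/n$, and conjectured that any $\eta>0$ suffices. We determine the critical amplitude $\eta_n$ of this theorem as the solution of a finite-dimensional minimax problem. For $\eta>\eta_n$ switching occurs for all admissible weights, radii and speeds. For $\eta<\eta_n$ there are radii, state-dependent weights and initial states for which order never appears. We show that $\eta_n=\pi/2-(\sqrt2+o(1))/\sqrt n$, and that $\eta_n\ge\pi/6$ for $n\ge3$, so the conjecture is false for general weights. For equal weights, which include the original Vicsek model, we prove switching for $\eta>5\pi/12$ and every $n$, both in the plane and in periodic squares of side greater than three times the largest interaction radius. Finally, every $\eta>0$ suffices in the plane if the speed is at least $5n^2$ times the largest radius. The original model with small noise and low speed remains open.

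\section{Introduction}

In the self-propelled particle (SPP) system of Vicsek \emph{et al.} \cite{Vicsek}, every agent moves at a fixed speed and repeatedly takes the mean direction of its neighbors, with a random error. Positions determine who interacts, and interactions determine the positions. This feedback makes the long-time behavior hard to analyze.

Much of the rigorous work simplifies the rule. Jadbabaie \emph{et al.} \cite{Jad} removed the noise and averaged the headings as real numbers. Su, Yu and Chen \cite{Su} studied synchronization in mean under small noise, again with linear averaging, for agents confined to a box. Averaging on the circle behaves differently. Convexity arguments need the headings to lie in a half circle \cite{SS}, and without this even connectivity does not force synchronization \cite{LG}.

The closest work is that of Chen \cite{Chen}, who kept the nonlinear rule and treated the noise as a control input. His System I extends the Vicsek model by allowing individual radii and general weights. His main theorem \cite[Theorem 4.6]{Chen} says that it switches infinitely often between order and disorder, with exponential tails for the waiting times, provided that
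\begin{equation}\label{chen}
\eta>\frac\pi2-\frac\pi n .
\end{equation}
Under \eqref{chen} one step of noise can put all headings into a half circle. Chen conjectured that the ordered states can be reached for every $\eta>0$ \cite[Remark 4.3]{Chen}. We know of no later relaxation of \eqref{chen}. This paper makes three contributions.

First, we find the critical amplitude $\eta_n$ for System I in the plane. Above it the theorem holds for all parameters, and below it the theorem fails for some radii and state-dependent weights (Theorems \ref{main} and \ref{sharp}). The gap $\pi/n$ in \eqref{chen} is thereby replaced by a gap asymptotic to $\sqrt{2/n}$, and this is best possible (Theorem \ref{value}). We also strengthen the conclusion: every configuration of headings is approached infinitely often.

Second, for weights whose ratios are bounded by $\kappa$ we give a sufficient amplitude below $\pi/2$ that depends only on $\kappa$. For the original Vicsek model it is $5\pi/12$. It applies in the plane (Theorem \ref{main}) and in periodic squares of side greater than three times the largest radius (Theorem \ref{periodic}).

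Third, we confirm the conjecture in the plane when the speed is at least $5n^2$ times the largest radius (Theorem \ref{fast}). We do not settle it for the original model at low speed.

Section \ref{s2} defines the models and $\eta_n$, and Section \ref{s3} recalls Chen's reduction to a control problem. Sections \ref{s4} and \ref{s5} treat open and periodic boundary conditions. Section \ref{s6} treats high speeds and Section \ref{s7} concludes. The longer proofs are in the appendices.

\section{Models and definitions}\label{s2}

Let $\T=\mathbb R/2\pi\mathbb Z$, with arc distance $d(\cdot,\cdot)$. Write $e(a)=(\cos a,\sin a)$, $y^{\pm}=\max\{\pm y,0\}$, and $|\cdot|$ for the Euclidean norm.

\subsection{The Vicsek Model and Heterogeneous SPP Systems}

There are $n\ge2$ agents with speed $v>0$. Agent $i$ has position $X_i(t)\in\mathbb R^2$, heading $\theta_i(t)\in\T$, radius $r_i\ge0$, and neighbor set $\mathcal N_i(t)=\{j:|X_i(t)-X_j(t)|\le r_i\}$. Put $r_{\max}=\max_i r_i$. Weights $f_{ij}(t)\ge0$ are \emph{admissible} if $f_{ii}(t)>0$ and $f_{ij}(t)=0$ for $j\notin\mathcal N_i(t)$. The local average $\wt_i(t)$ is the direction of $\sum_jf_{ij}(t)e(\theta_j(t))$. If this sum vanishes, any convention may be used. \emph{System I} of \cite{Chen} is
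\begin{equation}\label{sys}
\theta_i(t+1)=\wt_i(t)+\xi_i(t),\qquad X_i(t+1)=X_i(t)+v\,e(\theta_i(t+1)).
\end{equation}
Let $\mathcal F_t$ be the history before $\xi(t)$ is drawn. The weights and local averages at time $t$ are $\mathcal F_t$-measurable. As in \cite{Chen}, we assume throughout that there are $\eta,\underline\rho>0$ such that
\begin{equation}\label{noise}
P(\xi(t)\in Q\mid\mathcal F_t)\ge\underline\rho\,\mathrm{vol}(Q)\quad\text{for every box }Q\subseteq[-\eta,\eta]^n\text{ and every }t .
\end{equation}
This condition survives a decrease of $\eta$, so we take $\eta<\pi/2$ in all proofs.

The weights are \emph{$\kappa$-comparable}, where $\kappa\ge1$, if $f_{ij}(t)\le\kappa f_{ik}(t)$ for all $i,t$ and all $j,k\in\mathcal N_i(t)$. The \emph{original Vicsek model} has equal radii, weight $1$ for every neighbor, and independent noises uniform on $[-\eta,\eta]$. It has $\kappa=1$.

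\subsection{Order and Switching}

The order parameter is $\varphi(t)=\frac1n|\sum_ie(\theta_i(t))|$. Given $\varepsilon\in(0,1)$, set $\tau_0=0$. Let $\tau_k$ be the first time after $\tau_{k-1}$ at which $\varphi\ge1-\varepsilon$ if $k$ is odd, and at which $\varphi\le\varepsilon$ if $k$ is even.

\begin{de}
System I \emph{switches} if for every $\varepsilon\in(0,1)$ there are $T>0$ and $c\in(0,1)$ such that, for every initial state, all $\tau_k$ are almost surely finite and
\[
P(\tau_{2k+2}-\tau_{2k}>t)\le(1-c)^{\lfloor t/T\rfloor},\qquad k,t\ge0 .
\]
\end{de}

This is the conclusion of \cite[Theorem 4.6]{Chen}.

\subsection{The Critical Amplitude}

Call $a\in\T^m$ \emph{$\omega$-dense} if every point of $\T$ is within distance $\omega$ of some $a_i$. Let
\[
\Lambda_m=\Big\{\lambda\in(\mathbb R^2)^m:\ \sum_i\lambda_i=0,\ \sum_i|\lambda_i|=1\Big\},
\]
and define
\begin{equation}\label{H}
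H_\eta(\lambda,a)=\sum_{i=1}^m\max_{|u|\le\eta}\lambda_i\cdot e(a_i+u)=\sum_{i=1}^m|\lambda_i|\cos\big((d(a_i,\arg\lambda_i)-\eta)^+\big).
\end{equation}

\begin{de}\label{crit}
A number $\eta\in(0,\pi/2)$ is \emph{$m$-separating} if there is $\lambda\in\Lambda_m$ with $H_\eta(\lambda,a)>0$ for every $(\frac\pi2-\eta)$-dense $a\in\T^m$. The \emph{critical amplitude} is
\[
\eta_n=\inf\{\eta\in(0,\pi/2):\ \eta\text{ is $m$-separating for all }2\le m\le n\}.
\]
\end{de}

If $\eta$ is $m$-separating, so is every larger number below $\pi/2$. If $\eta>\pi/2-\pi/m$, no dense $a$ exists and the condition is vacuous. Hence $\eta_n\le\pi/2-\pi/n$.

The definition reflects two ways in which the noise can act. When the local averages are not dense, it can put all headings into a half circle. When they are dense, it may be able to pull the flock apart by increasing $\sum_i\lambda_i\cdot X_i$.

\section{Reduction to Robust Cooperative Control}\label{s3}

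Following \cite{Chen}, we replace the noise by an input and a small disturbance:
\begin{equation}\label{prot}
\theta_i(t+1)=\wt_i(t)+u_i(t)+b_i(t),\qquad |u_i(t)|\le\eta-\delta,\quad|b_i(t)|\le\delta .
\end{equation}
Positions are updated as in \eqref{sys}. A \emph{rule} chooses $u(t)$ as a Borel function of the states and local averages up to time $t$.

\begin{de}
A set $S$ of states is \emph{robustly reachable} from $S'$ if there are $T$, $\delta>0$ and a rule under which \eqref{prot} visits $S$ by time $T$, for every initial state in $S'$, all weights in the class considered, and all disturbances. If $S'$ is not mentioned, it is the whole state space.
\end{de}

A rule that works for $\delta$ also works for smaller $\delta$, so rules can be concatenated. The next lemma is a form of \cite[Lemma 3.3]{Chen}.

\begin{lem}\label{transfer}
System I almost surely visits each robustly reachable set infinitely often. If $\{\varphi\ge1-\varepsilon\}$ and $\{\varphi\le\varepsilon\}$ are robustly reachable for every $\varepsilon\in(0,1)$, then System I switches.
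\end{lem}
\begin{proof}
Start the rule at any finite stopping time. By \eqref{noise}, the event that $\xi(t)\in u(t)+[-\delta,\delta]^n$ for $T$ consecutive steps has conditional probability at least $(\underline\rho(2\delta)^n)^T$. On this event the system follows \eqref{prot} and visits the set. Applying this to successive blocks of time proves the first claim.

For the second, run the two rules in turn, each after one step of zero input. In each block of a fixed length, an ordered and then a disordered state are visited with conditional probability at least some $c>0$. The tail bound follows.
\end{proof}

We use two kinds of input. To \emph{steer} agent $i$ toward $c$ by $h$ is to move $\wt_i(t)$ along a shortest arc toward $c$ by $\min\{h,d(\wt_i(t),c)\}$. To \emph{aim} it at $c$ is to make $\wt_i(t)+u_i(t)=c$.

Suppose that the headings of all neighbors of $i$ are within $\psi<\pi/2$ of $c$. By convexity of the corresponding cone, so is $\wt_i(t)$. Steering toward $c$ by $h\ge2\delta$ then gives
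\begin{equation}\label{contract}
d(\theta_i(t+1),c)\le\max\{\psi-h/2,\ \delta\}.
\end{equation}

\section{Analysis under Open Boundary Conditions}\label{s4}

In this section the agents move in $\mathbb R^2$. A group of agents \emph{evolves alone} if it follows \eqref{prot} with all other agents removed. We reduce switching to the following splitting property.

\medskip
\noindent\textbf{(S)} For every group of $m\ge2$ agents evolving alone and every $D>0$, the set where its positions have diameter greater than $D$ is robustly reachable.

\begin{lem}\label{disperse}
Assume (S). For every $D>0$ and every nonempty open $U\subseteq\T^n$, the set
\[
S_{D,U}=\{(X,\theta):\ |X_i-X_j|>D\text{ for all }i\ne j,\ \theta\in U\}
\]
is robustly reachable.
\end{lem}
\begin{proof}
We first show, by induction on $m$, that all distances in a group of $m$ agents evolving alone can robustly be made greater than any given $D$. The case $m=1$ is trivial. Let $T(D)$ be a time bound valid for all smaller groups, and put
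\[
T_2=T(D),\qquad T_1=T(D+2vT_2),\qquad D'=D+r_{\max}+2v(T_1+T_2).
\]
By (S) we can make the diameter exceed $(m-1)D'$. The graph joining agents at distance at most $D'$ is then disconnected. So the group consists of two nonempty parts more than $D'$ apart. For the next $T_1+T_2$ steps they stay more than $D+r_{\max}$ apart and do not interact.

Make all distances in the first part exceed $D+2vT_2$, which takes at most $T_1$ steps. Then make all distances in the second part exceed $D$. This takes at most $T_2$ steps, so the distances in the first part still exceed $D$. The induction is complete.

Now fix $\theta^*\in U$, $h=\eta/2$ and $T_0=\lceil2\pi/h\rceil$. Make all distances exceed $D+r_{\max}+2vT_0$. For $T_0$ steps every agent sees only itself, so $\wt_i=\theta_i$. Steering agent $i$ toward $\theta^*_i$ by $h$ brings it within $\delta$ of $\theta_i^*$. For small $\delta$ the final state is in $S_{D,U}$.
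\end{proof}

The next lemma uses the controls of \cite[Lemmas 4.1 and 4.5]{Chen}.

\begin{lem}\label{half}
Let $\eta>0$ and $D>0$. For a group of $m\ge2$ agents evolving alone, diameter greater than $D$ is robustly reachable from the states whose headings lie in an open half circle.
\end{lem}
\begin{proof}
Let $c$ be the center of such a half circle, $h=\eta/2$ and $\delta\le h/8$. By \eqref{contract}, $\lceil\pi/h\rceil$ steps of steering put all headings within $\delta$ of $c$. Choose an agent maximizing $X_i\cdot e(c+\pi/2)$. From then on aim it at $c+h/4$, and aim all others at $c-h/4$. The headings stay within $3h/8$ of $c$, so the inputs are at most $5h/8$. The lead of the chosen agent in direction $c+\pi/2$ grows by at least $2v\sin(h/8)$ per step.
\end{proof}

\begin{lem}\label{split}
If $\eta>\eta_n$, then (S) holds for admissible weights.
\end{lem}
\begin{proof}
Choose $\eta_n<\eta''<\eta'<\eta$. The $(\frac\pi2-\eta'')$-dense vectors form a compact set. Hence there are $\lambda\in\Lambda_m$ and $\gamma>0$ with $H_{\eta''}(\lambda,a)\ge\gamma$ on this set. Take $\delta\le\frac12\min\{\eta-\eta',\eta'-\eta'',\gamma\}$. There are two cases at each step.

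\textbf{Case I:} $\wt(t)$ is not $(\frac\pi2-\eta'')$-dense. Then all local averages are within $\pi/2+\eta''$ of some direction $c$. Steering toward $c$ by $\eta'$ puts all headings into the open half circle centered at $c$, and Lemma \ref{half} applies.

\textbf{Case II:} $\wt(t)$ is $(\frac\pi2-\eta'')$-dense. Steer each agent with $\lambda_i\neq0$ toward $\arg\lambda_i$ by $\eta''$, and give the others zero input. Then $\sum_i\lambda_i\cdot X_i$ increases by at least $v(\gamma-\delta)\ge v\gamma/2$.

The number $|\sum_i\lambda_i\cdot X_i|=|\sum_i\lambda_i\cdot(X_i-X_1)|$ is at most the diameter. So within $4D/(v\gamma)+1$ steps, either Case I occurs or the diameter exceeds $D$.
\end{proof}

For comparable weights we can align the agents without controlling their positions.

\begin{lem}\label{order}
Suppose that the weights are $\kappa$-comparable and
\begin{equation}\label{kappa}
\eta>\frac\pi2-\frac{\pi}{12\sqrt\kappa}.
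\end{equation}
For every $\alpha>0$, the set $\{\max_id(\theta_i,0)\le\alpha\}$ is robustly reachable in at most $50\ln n+7$ steps. This holds under both open and periodic boundary conditions.
\end{lem}

The proof is in Appendix \ref{A}. It pushes all headings away from a direction near which few local averages lie. A covering argument shows that averaging cannot refill that part of the circle quickly enough.

\begin{thm}\label{main}
Under open boundary conditions, suppose that either

(i) $\eta>\eta_n$, or

(ii) the weights are $\kappa$-comparable and \eqref{kappa} holds.

\noindent Then System I switches, for every speed and all radii. Moreover, with probability $1$ every point of $\T^n$ is a limit point of $\theta(t)$, and every point of $[0,1]$ is a limit point of $\varphi(t)$. In particular, this holds for the original Vicsek model whenever $\eta>\min\{\eta_n,5\pi/12\}$.
\end{thm}
\begin{proof}
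Property (S) follows from Lemma \ref{split} in case (i). In case (ii) it follows from Lemmas \ref{order} and \ref{half}, applied to each group. By Lemma \ref{disperse}, every $S_{D,U}$ is robustly reachable. The order parameter is a continuous function from $\T^n$ onto $[0,1]$, so Lemma \ref{transfer} gives switching. Letting $U$ run through a countable base of $\T^n$ gives the limit points.
\end{proof}

The amplitude $\eta_n$ in (i) cannot be lowered. The proof adapts the quadratic potential argument of Blackwell's approachability theorem \cite{Blackwell}.

\begin{thm}\label{sharp}
Let $0<\eta<\eta_n$ and $v>0$, and let the noises be independent and uniform on $[-\eta,\eta]$. For all sufficiently large radii there are admissible weights, depending only on the current state, and a nonempty open set of initial states from which
\[
\varphi(t)\le1-\frac1n\quad\text{for all }t\ge0\text{ and all realizations of the noise.}
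\]
\end{thm}
\begin{proof}
Choose $\eta'\in(\eta,\eta_n)$ and $2\le m\le n$ such that $\eta'$ is not $m$-separating. For each $\lambda\in\Lambda_m$ there is a $(\frac\pi2-\eta')$-dense $a$ with $H_{\eta'}(\lambda,a)\le0$. Some term of \eqref{H} then has $\lambda_i\ne0$ and $d(a_i,\arg\lambda_i)>\eta'$. Replacing $\eta'$ by $\eta$ strictly decreases that term and increases none, so $H_\eta(\lambda,a)<0$. By compactness of $\Lambda_m$, there are $\gamma>0$ and finitely many $(\frac\pi2-\eta')$-dense vectors $a^1,\dots,a^N$ such that
\begin{equation}\label{neg}
\min_kH_\eta(\lambda,a^k)\le-\gamma\quad\text{for all }\lambda\in\Lambda_m .
\end{equation}

For $i\le m$ let $Y_i=X_i-\frac1m\sum_{j\le m}X_j$, and write $\|Y\|^2=\sum_i|Y_i|^2$. Put $\beta=\eta'-\eta$, $R=v(\frac m{2\gamma}+\sqrt m)$, and
\[
W=\{(X,\theta):\ \|Y\|\le R,\ (\theta_1,\dots,\theta_m)\text{ is }(\tfrac\pi2-\beta)\text{-dense}\}.
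\]
States with $Y=0$ and $(\theta_1,\dots,\theta_m)=a^1$ are interior points of $W$. Let all radii be at least $2R$. On $W$ the first $m$ agents are then mutual neighbors.

For a state in $W$, let $a$ be the first $a^k$ minimizing $H_\eta(Y,a^k)$. The convex hull of $e(\theta_1),\dots,e(\theta_m)$ contains the disc of radius $\sin\beta$ about the origin. So $e(a_i)-\sum_{j\le m}e(\theta_j)$ is a nonnegative combination of these vectors, with coefficients at most $(m+1)/\sin\beta$. Thus for each $i\le m$ there are weights with
\[
\sum_{j\le m}f_{ij}e(\theta_j)=e(a_i),\qquad 1\le f_{ij}\le1+\frac{m+1}{\sin\beta}.
\]
Take the solution of least norm, which is a Borel function of the state, and put $f_{ij}=0$ for $i\le m<j$. For the other agents, and outside $W$, give every neighbor weight $1$.

We claim that $W$ is invariant. The new headings of the first $m$ agents are within $\eta$ of the $a_i$, so they are $(\frac\pi2-\beta)$-dense. By \eqref{neg},
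\[
\sum_{i\le m}Y_i(t)\cdot e(\theta_i(t+1))\le-\gamma\sum_{i\le m}|Y_i(t)|\le-\gamma\|Y(t)\|,
\]
and therefore
\[
\|Y(t+1)\|^2\le\|Y(t)\|^2-2v\gamma\|Y(t)\|+mv^2 .
\]
If $\|Y(t)\|\ge mv/(2\gamma)$, the norm does not increase. Otherwise $\|Y(t+1)\|\le\|Y(t)\|+v\sqrt m\le R$. This proves the claim.

On $W$, for every direction $c$ some agent has $e(\theta_i)\cdot e(c)<0$. Hence $n\varphi\le n-1$.
\end{proof}

\begin{thm}\label{value}
For $n\ge3$,
\[
\frac\pi6\le\eta_n\le\frac\pi2-\max\Big\{\frac\pi n,\ \sqrt{\frac2n}-\frac3{2n}\Big\}.
\]
Moreover,
\[
\lim_{n\to\infty}\sqrt n\,\Big(\frac\pi2-\eta_n\Big)=\sqrt2 .
\]
\end{thm}

The proof is in Appendix \ref{B}.

\begin{rem}
Condition \eqref{chen} is therefore sharp for $n=3$, while Theorem \ref{main}(i) strictly improves it for every $n\ge11$. Chen's conjecture fails for System I for every $n\ge3$. Some dependence on $\kappa$ in \eqref{kappa} is also necessary. Indeed, for any $\eta<\pi/2$ and large $n$, Appendix \ref{B} allows $m=n$ in the proof of Theorem \ref{sharp}, and the weights built there are then comparable.
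\end{rem}

\section{Results under Periodic Boundary Conditions}\label{s5}

Now positions and distances are taken in the torus $(\mathbb R/L\mathbb Z)^2$, as in \cite{Vicsek}. Chen's periodic theorem \cite[Theorem 5.3]{Chen} assumes \eqref{chen} and a lower bound on $L$ involving $r_{\max}$, $v$ and $\eta$. For comparable weights, \eqref{chen} can be replaced by \eqref{kappa}, and the bound on $L$ need not involve the speed.

\begin{thm}\label{periodic}
Suppose that the weights are $\kappa$-comparable and \eqref{kappa} holds. For every $L>0$ we have $\limsup_t\varphi(t)=1$ almost surely. If $n$ is even and $L>2r_{\max}$, or $n$ is odd and $L>3r_{\max}$, then System I switches. For the original Vicsek model, these statements hold for $\eta>5\pi/12$.
\end{thm}
\begin{proof}
Lemmas \ref{order} and \ref{transfer} give the first claim. It remains to reach $\{\varphi\le\varepsilon\}$ from a state with all headings within $\delta$ of $0$. Take $\delta\le\pi/24$, so that inputs of size $\pi/3+\delta$ are allowed.

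If $n$ is even, form two equal groups, with target headings $\pm\pi/2$ and target heights (second coordinates) $0$ and $L/2$. If $n$ is odd, form groups of sizes $\frac{n-1}2,\frac{n-1}2,1$, with target headings $\pm\arccos(-\frac1{n-1})$ and $0$, and target heights $0,L/3,2L/3$. In both cases the target headings $\theta_i^*$ lie in $[-2\pi/3,2\pi/3]$ and satisfy $\sum_ie(\theta_i^*)=0$.

Let $K=\lceil L/v\rceil$. Choose $\beta_i\in[-\pi/6,\pi/6]$ so that adding $Kv\sin\beta_i+v\sin(\theta_i^*/2)$ to the height of agent $i$ gives its target height modulo $L$. Aim agent $i$ at $\beta_i$ for $K$ steps, then at $0$ for one step, then at $\theta_i^*/2$ for one step. Each input is at most $\pi/3+\delta$.

Every height is now within $(K+2)v\delta$ of its target. For small $\delta$ different groups are more than $r_{\max}$ apart, so $\wt_i$ is within $\delta$ of $\theta_i^*/2$. Aiming agent $i$ at $\theta_i^*$ then gives $\varphi\le\delta$. Take $\delta\le\varepsilon$ and apply Lemma \ref{transfer}.
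\end{proof}

\section{Results under an Assumption on the Speed}\label{s6}

The flock in Theorem \ref{sharp} has radii that are large compared with its speed. In the opposite regime no lower bound on the noise is needed.

\begin{thm}\label{fast}
Under open boundary conditions, assume $v\ge5n^2r_{\max}$. Then the conclusions of Theorem \ref{main} hold for all admissible weights and every $\eta>0$.
\end{thm}

The proof is in Appendix \ref{C}.

\section{Conclusion}\label{s7}

For heterogeneous SPP systems in the plane, the noise amplitude that guarantees switching is $\eta_n=\pi/2-(\sqrt2+o(1))/\sqrt n$. Only the endpoint $\eta=\eta_n$ is left undecided for this class. Equal weights bring the sufficient amplitude down to $5\pi/12$ for every population size.

The counterexample uses weights that respond to the state, so it does not apply to the original Vicsek model. Our theorems leave that model undecided in the plane when $n\ge3$, $\eta\le\min\{\eta_n,5\pi/12\}$ and $v<5n^2r_{\max}$. By Lemma \ref{disperse}, it would suffice to show that the noise can pull every isolated group apart.

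\appendix

\section{Proof of Lemma \ref{order}}\label{A}

\textbf{Step 1: a covering inequality.} Fix a time and real numbers $y_1,\dots,y_n$, and let $B=\{i:\sum_jf_{ij}y_j\ge0\}$. We claim that
\begin{equation}\label{cover}
\sum_{i\in B}y_i^-\le5\kappa\sum_{j=1}^ny_j^+ .
\end{equation}
We use the greedy selection from Besicovitch's covering theorem \cite{Bes}. Among the agents of $B$ that lie in no neighbor set of an agent already selected, select one of largest radius, and repeat. The selected neighbor sets cover $B$. Two selected agents $i,k$ are more than $\max\{r_i,r_k\}$ apart.

If $j\in\mathcal N_i\cap\mathcal N_k$, then $X_iX_k$ is the strictly longest side of the triangle $X_iX_jX_k$. So $X_j\ne X_i,X_k$, and the angle at $X_j$ exceeds $\pi/3$. Hence each $j$ lies in at most five selected neighbor sets. On the torus, apply this to the lifts of the selected agents nearest to a fixed lift of $X_j$. Their mutual distances are at least the distances on the torus.

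For each selected $i$, comparability gives $\sum_{j\in\mathcal N_i}y_j^-\le\kappa\sum_{j\in\mathcal N_i}y_j^+$. Summing over the selected agents proves \eqref{cover}.

Put $\sigma=\pi/9$. Since $1\le(1-y^-/\sin\sigma)^++y^-/\sin\sigma$ for every $y$, \eqref{cover} gives
\begin{equation}\label{count}
\#B\le\sum_{j=1}^nG(y_j),\qquad G(y)=\Big(1-\frac{y^-}{\sin\sigma}\Big)^++\frac{5\kappa y^+}{\sin\sigma}.
\end{equation}
The function $G$ is nondecreasing and vanishes for $y\le-\sin\sigma$.

\textbf{Step 2: one step of control.} Let $\omega=\pi/(12\sqrt\kappa)$, and choose $\delta\le\min\{\alpha,\pi/24\}$ with $\eta-2\delta\ge\pi/2-\omega$. At time $t$ we pick a direction $c(t)$ and steer all agents toward $c(t)+\pi$ by $\eta-\delta$. With $d_j=d(\wt_j(t),c(t))$, this gives
\[
d(\theta_j(t+1),c(t))\ge\min\{d_j+\eta-2\delta,\ \pi-\delta\}\ge\frac\pi2-\omega+\min\{d_j,\omega+\sigma\}.
\]
So $y_j=e(\theta_j(t+1))\cdot e(c(t))$ satisfies $G(y_j)\le g(d_j)$, where
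\[
g(x)=G\big(\sin(\omega-\min\{x,\omega+\sigma\})\big).
\]
Let $N(t+1)$ be the number of agents with $d(\wt_i(t+1),c(t))<\pi/2$. Each of them has $\sum_jf_{ij}(t+1)y_j\ge0$, even if its vector sum vanishes. By \eqref{count},
\begin{equation}\label{N}
N(t+1)\le\sum_jg\big(d(\wt_j(t),c(t))\big).
\end{equation}

\textbf{Step 3: the choice of $c(t)$.} The function $g$ is continuous and vanishes for $x\ge\omega+\sigma$. Since $\omega\le\pi/12$ and $\kappa(1-\cos\omega)\le\pi^2/288$,
\begin{align*}
\int_{-\pi}^{\pi}g(|x|)\,dx&=2\Big(\omega+\sigma-\tan\frac\sigma2+\frac{5\kappa(1-\cos\omega)}{\sin\sigma}\Big)\\
&\le2(0.262+0.350-0.176+0.502)=1.876 .
\end{align*}
Set $c(0)=0$. For $t\ge1$, let $J$ be the closed arc with center $c(t-1)$ and half-length $\pi/2-\omega-\sigma$. Its length is at least $11\pi/18>1.919$. If $c(t)\in J$, only agents counted by $N(t)$ contribute to the right side of \eqref{N}. The mean of that side over $J$ is therefore at most $(1.876/1.919)N(t)$. Taking for $c(t)$ the first minimizer in $J$, we obtain
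\[
N(t+1)\le0.98\,N(t).
\]

Since $N(1)\le n$, we have $N(t)=0$ at $t=\lfloor50\ln n\rfloor+2$. All local averages are then within $\pi/2$ of $c^*=c(t-1)+\pi$. One step of steering toward $c^*$ by $\eta-\delta$ puts all headings within $\pi/12$ of $c^*$. One step of aiming puts them within $\delta$ of $c^*$. Three more steps, each moving the common target by at most $\pi/3$, put them within $\delta$ of $0$. \qed

\section{Proof of Theorem \ref{value}}\label{B}

Since $H_\eta$ is positively homogeneous in $\lambda$, we may normalize $\lambda$ as we wish. Write $\omega=\pi/2-\eta$.

\textbf{The upper bound.} We already know that $\eta_n\le\pi/2-\pi/n$. For $2\le m\le n$, take $\lambda_i=(-1)^ie(0)$ for $i\le2\lfloor m/2\rfloor$, and $\lambda_m=0$ if $m$ is odd. Let $a$ be $\omega$-dense, and let $s_i\in[0,\pi/2]$ be the distance from $a_i$ to $\{0,\pi\}$. If $\lambda_i\ne0$, the $i$th term of \eqref{H} is at least
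\[
\cos(\pi-s_i-\eta)=\sin(s_i-\omega)\ge\sin s_i-\omega .
\]
A closed arc of length $l$ contains at least $l/(2\omega)-1$ of the $a_i$. For $0<s\le\pi/2$, the condition $s_i\ge s$ describes two disjoint arcs of length $\pi-2s$. Hence
\[
\sum_{i\le m}\sin s_i=\int_0^{\pi/2}\#\{i:s_i\ge s\}\cos s\,ds\ge\int_0^{\pi/2}\Big(\frac{\pi-2s}\omega-2\Big)\cos s\,ds=\frac2\omega-2 .
\]
At most one $\lambda_i$ vanishes, so $H_\eta(\lambda,a)\ge2/\omega-3-n\omega$. For $\omega=\sqrt{2/n}-3/(2n)$ we have $n\omega^2+3\omega=2-9/(4n)<2$. Thus $H_\eta(\lambda,a)>0$, and $\eta$ is $m$-separating.

\textbf{The bound $\eta_n\ge\pi/6$.} Let $\lambda\in\Lambda_3$. After relabeling, the vectors $-\lambda_k$ have arguments $p_1\le p_2\le p_3\le p_1+2\pi$, where a zero vector is given any argument. The three cyclic gaps are at most $\pi$, because $\sum_k\lambda_k=0$. So any two of the numbers $p_k-2\pi k/3$ differ by at most $2\pi/3$, and all three are within $\pi/3$ of some $o$. The vector with entries $a_k=o+2\pi k/3$ is $\pi/3$-dense and satisfies $d(a_k,\arg\lambda_k)\ge2\pi/3$. Hence $H_{\pi/6}(\lambda,a)\le0$, and $\pi/6$ is not $3$-separating.

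\medskip
The matching asymptotic bound rests on a geometric inequality. Equality holds in it for two opposite points.

\begin{lem}\label{ray}
For $P_1,\dots,P_N\in\mathbb R^2$, let $q(a)$ be the distance from $\{P_1,\dots,P_N\}$ to the ray $\{s\,e(a):s\ge0\}$. Then
\[
\int_0^{2\pi}q(a)\,da\le4\ell,\qquad\text{where }\ \ell=\frac1N\Big(\sum_i|P_i|+\Big|\sum_iP_i\Big|\Big).
\]
\end{lem}
\begin{proof}
If some $P_i=0$ there is nothing to prove. Otherwise scale so that $\min_i|P_i|=1$. Then $q\le1$ and $\ell\ge1$. For $0<s<1$, the set $U_s=\{q\le s\}$ is the union of the closed arcs with centers $\arg P_i$ and half-lengths $\arcsin(s/|P_i|)$. Writing $|U_s|$ for its length, we have
\begin{equation}\label{layer}
\int_0^{2\pi}q(a)\,da=2\pi-\int_0^1|U_s|\,ds .
\end{equation}
Since $|U_s|\ge2\arcsin s$, this is at most $\pi+2$. That settles the case $\ell\ge2$.

Let $\ell<2$, and take $z\in(0,\pi/2)$ with $\mu:=(1+\sin z)/2<1/\ell$. We claim that
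\begin{equation}\label{claim}
|U_s|\ge2h+2h',\qquad h=\arcsin s,\quad h'=\arcsin(s\sin z).
\end{equation}
Suppose not. The component of $U_s$ containing the arc of a point of norm $1$ has half-length $h+\Delta$, where $0\le\Delta<h'\le z$. Every other component has half-length less than $h'-\Delta$. Rotate so that the first component is centered at $0$.

Since $\sin\Delta\le\sin z\le\mu<1$, the number $\nu=\cos\Delta-\sqrt{\mu^2-\sin^2\Delta}$ is real and nonnegative. It satisfies $|e(\Delta)-\nu e(0)|=\mu$, and so
\begin{equation}\label{cs}
\cos(x-\Delta)\le\mu+\nu\cos x\quad\text{for all }x .
\end{equation}
Use $\sqrt{\mu^2-\sin^2\Delta}\ge\mu-\mu^{-1}\sin^2\Delta$ and $2(1-\cos\Delta)\ge\sin^2\Delta$ to obtain
\begin{align}
\mu-\nu-\sin(z-\Delta)&\ge2\mu(1-\cos\Delta)+\cos z\sin\Delta-\mu^{-1}\sin^2\Delta\notag\\
&\ge\sin\Delta\,\Big(\cos z-(1-\mu^2)\frac{\sin\Delta}\mu\Big)\ge0.\label{far}
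\end{align}
The last step holds because $\sin\Delta\le\mu$ and $1-\mu^2\le\cos^2z$. In particular $\nu\le\mu$.

Let $P$ be one of the points, and let $x=d(\arg P,0)$. We check that $1/|P|\le\mu+\nu\cos x$.
\begin{itemize}
\item If $x\le\Delta$, then $1/|P|\le1\le\mu+\nu\cos\Delta\le\mu+\nu\cos x$, by \eqref{cs} at $\Delta$.
\item If $\Delta<x\le h+\Delta$, the arc of $P$ lies in the first component, so $\arcsin(s/|P|)\le h-(x-\Delta)$. Thus $1/|P|\le\sin(h-(x-\Delta))/\sin h\le\cos(x-\Delta)$, and \eqref{cs} applies.
\item Otherwise the arc lies in another component. Then
\[
\frac1{|P|}\le\frac{\sin(h'-\Delta)}s=\sin z\cos\Delta-\frac{\cos h'}s\sin\Delta\le\sin(z-\Delta),
\]
which is at most $\mu-\nu$ by \eqref{far}.
\end{itemize}
Hence $1\le\mu|P_i|+\nu P_i\cdot e(0)$ for every $i$. Averaging gives $1\le\mu\ell<1$. This contradiction proves \eqref{claim}.

By \eqref{layer} and \eqref{claim}, $\int q\le\pi+2-2(z-\tan\frac z2)$. The function $F(z)=z-\tan\frac z2+\frac4{1+\sin z}$ satisfies
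\[
F'(z)=\cos z\,\Big(\frac1{1+\cos z}-\frac4{(1+\sin z)^2}\Big)\le0\quad\text{on }[0,\pi/2].
\]
So $F(z)\ge F(\pi/2)=\pi/2+1$, which gives $\int q\le8/(1+\sin z)=4/\mu$. Now let $\mu$ increase to $1/\ell$.
\end{proof}

\textbf{The limit.} Fix $C>\sqrt2$ and let $\omega=C/\sqrt n$. In view of the upper bound, it suffices to show that $\eta=\pi/2-\omega$ is not $n$-separating for large $n$. Choose $\alpha\in(0,1/2)$ with $2/(1-2\alpha)+\pi\alpha<C^2$, and put $k=\lceil\pi/\omega\rceil$. Given $\lambda$, set $P_i=-\lambda_i$, normalized so that $\sum_i|P_i|=n$.

Partition the disc of radius $1/\alpha$ about the origin into a fixed number of cells of diameter at most $\alpha$. Let $I$ be the set of indices whose point lies in a cell containing at least $k$ of the points, counted with multiplicity. At most $\alpha n$ points lie outside the disc, and $k=O(\sqrt n)$. So $\#I\ge(1-2\alpha)n$ for large $n$, uniformly in $\lambda$. Since $\sum_iP_i=0$,
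\[
\sum_{i\in I}|P_i|+\Big|\sum_{i\in I}P_i\Big|\le n .
\]
Lemma \ref{ray}, applied to $(P_i)_{i\in I}$, gives $\int q\le4/(1-2\alpha)$. By averaging over rotations, there are $k$ equally spaced directions $c_1,\dots,c_k$ with
\[
\sum_{l=1}^kq(c_l)\le\frac{2k}{\pi(1-2\alpha)}.
\]

For each $l$, take the cell of a point attaining $q(c_l)$. Choose a point $P_i$ of that cell whose index is still unused, and set $a_i=c_l$. This is possible because the cell contains at least $k$ points. For all remaining indices set $a_i=\arg P_i$. Then $a$ is $\omega$-dense.

If $x=d(a_i,\arg P_i)\le\pi/2$, the $i$th term of \eqref{H} equals $|P_i|\sin(x-\omega)\le|P_i|\sin x$. If $x>\pi/2$, it is at most $|P_i|$. In both cases it is at most the distance from $P_i$ to the ray of direction $a_i$. So the index chosen for $c_l$ contributes at most $q(c_l)+\alpha$. Each remaining index contributes $-|P_i|\sin\omega$, and the chosen points have total norm at most $k/\alpha$. Therefore
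\[
H_\eta(\lambda,a)\le\frac{2k}{\pi(1-2\alpha)}+k\alpha-\Big(n-\frac k\alpha\Big)\sin\omega .
\]
The right side does not depend on $\lambda$. Divided by $\sqrt n$, it tends to $\frac1C\big(\frac2{1-2\alpha}+\pi\alpha\big)-C<0$. \qed

\section{Proof of Theorem \ref{fast}}\label{C}

As in the proof of Theorem \ref{main}, it suffices to verify (S). Consider $m\ge2$ agents evolving alone, and stop as soon as their diameter exceeds $D$. Put
\[
r=r_{\max},\qquad w=\frac v{5m},\qquad h=\frac\eta2,\qquad \delta\le\min\Big\{\frac h8,\frac\pi{4m}\Big\}.
\]
The assumption gives $w\ge mr$, so $w-(m-1)r>0$. Let $M_c(t)=\max_iX_i(t)\cdot e(c)$. Call $t\geq1$ an \emph{advance time} if $M_c(t)-M_c(t-1)>w$ for some $c$.

\textbf{Step 1: under zero input, an advance time occurs within a bounded time.} Let $p(t)=\int_0^{2\pi}M_c(t)\,dc$. By Cauchy's formula this is the perimeter of the convex hull of the positions, so $0\le p\le\pi D$. It suffices to show that if $t\ge1$ and neither $t$ nor $t+1$ is an advance time, then
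\begin{equation}\label{perim}
p(t)\le p(t-1)-\frac v{5m}.
\end{equation}

The hull at time $t$ is not a point, since otherwise some $M_c$ would increase by $v$ in the next step. Its outer normal directions divide $\T$ into at most $m$ arcs, one for each vertex $X_i(t)$. Denote their centers by $c_i$ and their half-lengths by $\alpha_i\le\pi/2$. Call an arc long if $\alpha_i\ge\pi/(2m)$. Since $\sum\alpha_i=\pi$, the sum of $\alpha_i^2$ over the long arcs is at least $\pi^2/m-\pi^2/(4m)=3\pi^2/(4m)$.

Take a long arc. If $d(\wt_i(t),c_i)\le\pi/2$, then for some $c$ in the arc
\[
M_c(t+1)-M_c(t)\ge v\sin(\alpha_i-\delta)\ge v\sin\frac\pi{4m}\ge\frac v{2m}>w,
\]
which is excluded. So some $j\in\mathcal N_i(t)$ has $e(\theta_j(t))\cdot e(c_i)\le0$. For every $c$ in the arc,
\[
M_c(t)-M_c(t-1)\le(X_i(t)-X_j(t-1))\cdot e(c)\le w+v\,e(\theta_j(t))\cdot e(c).
\]
For each $x\in[0,\alpha_i]$, the last inner product is at most $-\min\{\sin x,\cos x\}$ at one of the two directions $c=c_i\pm x$. Also,
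\[
\int_0^\alpha\min\{\sin x,\cos x\}\,dx\ge\frac{\alpha^2}5\quad\text{for }0\le\alpha\le\frac\pi2 .
\]
Indeed, the integral is $1-\cos\alpha$ on $[0,\pi/4]$. On $[\pi/4,\pi/2]$ the difference of the two sides is concave and is positive at both ends.

In every direction the increment of $M_c$ is at most $w$. Integrating over $c$ gives
\[
p(t)-p(t-1)\le2\pi w-\frac v5\cdot\frac{3\pi^2}{4m}=\frac v{5m}\Big(2\pi-\frac{3\pi^2}4\Big)<-\frac v{5m},
\]
which proves \eqref{perim}.

\textbf{Step 2: the leading agents escape.} Let $t_0$ be the first advance time, with direction $c$, and write $x_i=X_i\cdot e(c)$. Call a nonempty set $A$ of agents a \emph{front} at time $t$ if
\[
x_j(t)<\min_{i\in A}x_i(t)-r\ \ (j\notin A),\qquad v\cos(\theta_i(t)-c)\ge w-(\#A-1)r\ \ (i\in A).
\]
To \emph{close} a set is to add to it, one at a time, any agent whose $x$-coordinate is at least the current minimum over the set minus $r$, until none is left. A closed set satisfies the first condition.

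At time $t_0$, close the set consisting of one agent with largest $x_i$. The members of the resulting set $A$ satisfy $x_i(t_0)\ge M_c(t_0)-(\#A-1)r$ and $x_i(t_0-1)\le M_c(t_0-1)$. So $A$ is a front.

Given a front $A$ at time $t$, steer its members toward $c$ by $h$, and give the other agents zero input. Members see only members. By \eqref{contract} and $v\cos\delta\ge w$, they still satisfy the second condition at time $t+1$. Close $A$ at time $t+1$ to obtain $A'$. A new member $j$ satisfies
\[
x_j(t+1)\ge\min_{i\in A}x_i(t+1)-(\#A'-\#A)r\ge\min_{i\in A}x_i(t)+w-(\#A'-1)r ,
\]
while $x_j(t)<\min_{i\in A}x_i(t)$. So $A'$ is a front at time $t+1$.

The front grows at most $m-1$ times. Hence, within a bounded time, it stays unchanged for $\lceil\pi/h\rceil+\lceil8mD/v\rceil+1$ consecutive steps. After the first $\lceil\pi/h\rceil$ of them, \eqref{contract} keeps the headings of its members within $\delta$ of $c$. The coordinate $x_i$ of each member then gains at least $v\cos\delta\ge v(1-\frac1{4m})$ per step.

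If at some time all $m$ headings are within $\pi/3$ of $c$, we finish by Lemma \ref{half}. Otherwise the mean $\bar x$ of the $x_j$ gains at most $v(1-\frac1{2m})$ per step. For a member $i$, the difference $x_i-\bar x$ then increases by more than $2D$ during the remaining steps. Since $|x_i-\bar x|$ is at most the diameter, the diameter must exceed $D$ by then. This proves (S). \qed

\end{document}
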